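\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Light tails: lower bounds for the Gibbs conditional principle under extreme deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_1^n$ be the sum of $n$ i.i.d. variables which are unbounded above and have an everywhere finite moment generating function. The Gibbs conditional principle replaces the law of $k$ summands, given $(S_1^n/n=a)$ or $(S_1^n/n\ge a)$, by a product of tilted laws. For all $1\le k<n$ we bound from below the upper limit of the error as $a\to\infty$, with no regularity assumption on the tail.

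Under the point condition, for every bounded density which is positive near infinity, this upper limit in relative entropy is at least the Gaussian value $\frac12\left(\log\frac n{n-k}-\frac kn\right)$. The densities studied by Broniatowski and Cao attain the bound. In variation norm the upper limit is at least $ck/n$ with an absolute constant $c>0$, and this order is attained. The latter bound holds for the same densities under the point condition, and needs no density under exceedances.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a real variable $X$ with a light tail, and let $S_1^n$ be their sum. Write $\Pi^a$ for the exponential tilt of the law of $X$ which has mean $a$. According to the Gibbs conditional principle, a few summands conditioned on $(S_1^n/n=a)$ or on $(S_1^n/n\ge a)$ look like an independent sample from $\Pi^a$.

Broniatowski and Cao \cite{BC} carry this principle to extreme deviations, where $a=a_n\to\infty$. They assume a smooth Weibull-like or rapidly decaying density and a growth condition on $a_n$. For one summand they obtain convergence in variation norm, and they state a relative error $o(1/\sqrt n)$ for the conditional density. Biret, Broniatowski and Cao \cite{BBC} treat blocks of fixed length, again under regularity and growth conditions.

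We ask how good this approximation can be at extreme levels if the law of $X$ may be chosen freely. Let $K_{n,k}(a)$ be the relative entropy of the law of $(X_1,\dots,X_k)$ given $(S_1^n=na)$ with respect to $(\Pi^a)^{\otimes k}$. Let $D_{n,k}(a)$ be the corresponding variation distance, for either type of conditioning. Assume that $X$ is unbounded above and that $Ee^{tX}<\infty$ for all $t$. For the point condition, assume also a bounded density which is positive near infinity. We prove that for all $1\le k<n$
\begin{equation}\label{mainK}
\limsup_{a\to\infty}K_{n,k}(a)\ \ge\ \gamma(k/n),\qquad
\gamma(\theta):=\frac12\Big(\log\frac1{1-\theta}-\theta\Big),
\end{equation}
and, with an absolute constant $c>0$,
\begin{equation}\label{mainD}
\limsup_{a\to\infty}D_{n,k}(a)\ \ge\ c\,\frac kn .
\end{equation}
The densities of \cite{BC} give equality in (\ref{mainK}) and show that the order in (\ref{mainD}) is right. In relative entropy they are therefore best possible, for all $n$ and $k$ at once.

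By (\ref{mainD}), for each of these laws there are levels $a_n$, larger than any prescribed sequence, at which the error for $k_n$ summands is at least $ck_n/(2n)$. So the principle can hold along all sequences $a_n\to\infty$ only if $k_n=o(n)$, and for one summand its error cannot be $o(1/n)$ along all of them.

The closest earlier result is due to Diaconis and Freedman \cite{DF}. They find the asymptotic value of the variation distance as $k,n\to\infty$, assuming moment and smoothness conditions uniformly over the tilted family. A form for exceedances is given in \cite{JP}. At a fixed level, the range $k=o(n)$ is studied by entropy methods in \cite{DZ}, following Csisz\'ar \cite{Cs}, and Johnson \cite{Jo} shows that this range is necessary for a class of smooth densities. See \cite{CF} for a recent weak convergence result for log-concave summands which need not be identically distributed.

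These results are asymptotic in $n$, and the lower bounds among them rest on a local limit theorem. In our setting $n$ is fixed and the tilted laws may degenerate as $a$ grows, so no such theorem is available. The error may even tend to $0$ along some levels (Example \ref{exlim}). We therefore average over a random level, and we centre this level where the variance of the tilted law is nearly extremal. Nearly minimal variance, together with the monotonicity of entropy of Artstein, Ball, Barthe and Naor \cite{ABBN}, gives (\ref{mainK}). Nearly maximal variance gives (\ref{mainD}). The case $k=1$ of (\ref{mainD}) is the hardest, because for one summand with a two-point law the Gibbs principle is exact at every attainable level.

Section \ref{SecNot} lists the hypotheses and Section \ref{SecTools} provides two tools. Relative entropy is treated in Section \ref{SecK} and the variation norm in Section \ref{SecD}. Technical proofs are collected in the Appendix.

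\section{Notation and hypotheses}\label{SecNot}

We always assume

\medskip
\textbf{(H)} $X$ is unbounded above, and $\phi(t):=Ee^{tX}$ is finite for all real $t$.
\medskip

\noindent Put $L:=\log\phi$, $m:=L'$ and $s^2:=L''$. The law $\Pi_t(dx):=e^{tx-L(t)}P(X\in dx)$ has mean $m(t)$ and variance $s^2(t)$. As $t\to\infty$, both $m(t)$ and $L(t)/t$ tend to infinity. We write $t(a)$ for the inverse of $m$, so that $\Pi^a=\Pi_{t(a)}$. The symbols $\mathbb P_t$ and $\mathbb E_t$ refer to i.i.d. sampling from $\Pi_t$, and $\bar X:=S_1^n/n$.

For the point condition, and only for it, we add

\medskip
\textbf{(D)} $X$ has a bounded density $p$, which is positive on some half-line $[x_0,\infty)$.
\medskip

\noindent Whenever $p^{*n}(na)>0$, and in particular for $a>x_0$, the law $P_a$ of the sample given $(S_1^n=na)$ is defined by the density $\prod p(x_i)/p^{*n}(na)$ on the hyperplane. The law of the sample given $(S_1^n\ge na)$ is $P_a^+$. We let $R_a$ stand for either $P_a$ or $P_a^+$; both are exchangeable. A second index $k$ indicates the marginal of the first $k$ coordinates. With $K$ the relative entropy and $\|P-P'\|:=\sup_B|P(B)-P'(B)|$,
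\[
K_{n,k}(a):=K\big(P_{a,k},(\Pi^a)^{\otimes k}\big),\qquad
D_{n,k}(a):=\big\|R_{a,k}-(\Pi^a)^{\otimes k}\big\| .
\]
To standardize a law is to bring it to mean $0$ and variance $1$ by an increasing affine map. The letter $C$ denotes absolute constants.

A third hypothesis, taken from Balkema, Kl\"uppelberg and Resnick \cite{BKR}, serves only to show that the bounds are attained.

\medskip
\textbf{(G)} $X$ has a bounded density $p$ on $\mathbb R_+$, and $p(x)\sim e^{-g(x)}$ as $x\to\infty$. Near infinity $g$ is $C^2$, with $g''>0$ and $g'\to\infty$. The function $\sigma:=1/\sqrt{g''}$ satisfies $\sigma(x)=o(x)$, and $\sigma(x+u\sigma(x))/\sigma(x)\to1$ locally uniformly in $u$.
\medskip

\noindent Clearly (G) implies (H) and (D).

\begin{ex}\label{exBC}
\textbf{The densities of \cite{BC}.} They are bounded, are proportional to $e^{-g+q}$ with $q\to0$, and fall into two classes. In the class $R_\beta$, the function $g''$ is regularly varying with index $\beta-1>-1$. Then $\sigma$ is regularly varying with index less than $1$, and (G) holds.

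In the class $R_\infty$, the inverse $\psi$ of $g'$ satisfies $\psi'(v)=\psi(v)\epsilon(v)/v$, where $\psi\to\infty$, $\epsilon\to0$, $v\epsilon'/\epsilon\to0$ and $v\epsilon\to\infty$. Hence $v\psi''/\psi'\to-1$ and $v^2\psi'\to\infty$. At $x=\psi(v)$ we get $\sigma'(x)=\psi''(v)/(2\psi'(v)^{3/2})\to0$, which again gives (G).
\end{ex}

\section{A growth lemma and a random level}\label{SecTools}

\subsection{Troughs and peaks of the variance}

The first tool is a growth lemma of Borel type. We prove it with the penalization device of Ekeland \cite{Ek}.

\begin{lem}\label{growth}
Let $f$ be positive and continuous on a half-line, with $\int^\infty f^{-2}=\infty$. There are $x_j\to\infty$ and $\varepsilon_j\to0$ such that $f(x_j)/x_j\to0$ and
\[
f(x)\ge(1-\varepsilon_j)f(x_j)\qquad\text{whenever }|x-x_j|\le f(x_j)/\varepsilon_j .
\]
\end{lem}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Since the integral diverges, there are arbitrarily large $y$ with $f(y)\le\varepsilon^2y/4$. Let $z$ minimize $f(x)+\varepsilon^2|x-y|$ over $x\ge y/2$. Then $f(z)\le f(y)$ and $|z-y|\le y/4$, so $f(z)/z\le\varepsilon^2/3$. If $|x-z|\le f(z)/\varepsilon$, then $x\ge y/2$, and so
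$f(x)\ge f(z)-\varepsilon^2|x-z|\ge(1-\varepsilon)f(z)$.
\end{proof}

Since $da=s^2dt$ and both $a$ and $t$ are unbounded, the lemma applies to $a\mapsto s(t(a))$ and also to $t\mapsto1/s(t)$.

We call $\nu$ a \emph{limit law} if it has an everywhere finite moment generating function which is the pointwise limit of those of the standardized $\Pi_{t_j}$, for some $t_j\to\infty$ with $t_js(t_j)\to\infty$. In that case the laws converge weakly, and the cumulant generating functions converge locally uniformly with all their derivatives. Replacing $t_j$ by $t_j+u/s(t_j)$ shows that every standardized tilt of a limit law is a limit law.

\begin{cor}\label{peak}
There is a limit law $\mu$ whose cumulant generating function $\Lambda$ satisfies $\Lambda''(u)\le\Lambda''(0)=1$ for all $u$. In particular $\Lambda'''(0)=0$ and $\Lambda''''(0)\le0$.
\end{cor}

\begin{proof}
Apply Lemma \ref{growth} to $1/s$. Then $t_js(t_j)\to\infty$, and the cumulant generating function of the standardized $\Pi_{t_j}$ has second derivative at most $(1-\varepsilon_j)^{-2}$ on $[-1/\varepsilon_j,1/\varepsilon_j]$. This gives tightness and uniform integrability of every exponential, so a subsequence converges.
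\end{proof}

\subsection{Randomizing the level}

Let $t>0$. For the point condition put $\xi:=0$. For exceedances let $\xi$ be exponential with mean $1/t$ and independent of the sample. Define
\[
B:=(S_1^n-\xi)/n .
\]

\begin{lem}\label{random}
Under $\mathbb P_t$, the law of the sample given $B=a$ is $R_a$. For fixed $n$ and $A$, we have $\mathbb P_t(B<A)\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
The likelihood ratio $e^{n(t\bar X-L(t))}$ depends only on $\bar X$, which settles the point condition. For exceedances, the joint law of the sample and of $nB$ is
\[
te^{ty-nL(t)}\,\mathbf 1(x_1+\dots+x_n\ge y)\,\mathbb P_0(dx)\,dy ,
\]
and the first claim follows. Finally
\[
\mathbb P_t(B<A)\le\mathbb P_t(\bar X\le A+1)+\mathbb P_t(\xi>1)\le e^{n(t(A+1)-L(t))}+e^{-t}\to0.\qedhere
\]
\end{proof}

\section{Gibbs conditional principle in relative entropy}\label{SecK}

\subsection{An averaged inequality}

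The Cram\'er rate function of $\Pi_t$ is
\[
J_t(a):=(t(a)-t)a-L(t(a))+L(t).
\]
It vanishes with its derivative at $m(t)$, and $J_t''(a)=1/s^2(t(a))$.

Let $\mathcal H$ denote differential entropy. The theorem of \cite{ABBN} states that for i.i.d. square integrable summands, $\mathcal H(S_1^n/\sqrt n)$ is nondecreasing in $n$.

\begin{lem}\label{identity}
Assume (H) and (D), and let $1\le k<n$. For every $t$,
\[
\infty>\mathbb E_tK_{n,k}(\bar X)\ \ge\ \frac12\log\frac n{n-k}-k\,\mathbb E_tJ_t(\bar X).
\]
\end{lem}

\begin{proof}
Under $\mathbb P_t$ we have $\mathcal H(X_1)\ge-\log\sup p-tm(t)+L(t)$, and the variance is finite. So all partial sums have finite entropy.

The function $\log(d\Pi^a/d\Pi_t)$ is affine. For almost every $a$, each summand has mean $a$ under $P_a$. Hence
\[
K\big(P_{a,k},\Pi_t^{\otimes k}\big)=K_{n,k}(a)+kJ_t(a).
\]
Put $a=\bar X$ and take expectations. The left side becomes the mutual information of $(X_1,\dots,X_k)$ and $S_1^n$, which is $\mathcal H(S_1^n)-\mathcal H(S_1^{n-k})$. This is finite, and by \cite{ABBN} it is at least $\frac12\log\frac n{n-k}$.
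\end{proof}

\subsection{The Gaussian lower bound}

\begin{thm}\label{thmK}
Assume (H) and (D). For all $1\le k<n$,
\[
\limsup_{a\to\infty}K_{n,k}(a)\ge\gamma(k/n).
\]
The inequality is strict unless the standardized $\Pi_t$ converges weakly to $N(0,1)$ along some sequence $t\to\infty$.
\end{thm}

\begin{proof}
For fixed $A$, Lemma \ref{identity} at $t=0$ gives, as $t\to\infty$,
\[
\mathbb E_t[K_{n,k}(\bar X);\bar X\le A]\le e^{n(tA-L(t))}\,\mathbb E_0K_{n,k}(\bar X)\to0 .
\]
Therefore
\begin{equation}\label{avg}
\limsup_{a\to\infty}K_{n,k}(a)\ge\frac12\log\frac n{n-k}-\frac kn\liminf_{t\to\infty}\,n\mathbb E_tJ_t(\bar X).
\end{equation}

Apply Lemma \ref{growth} to $a\mapsto s(t(a))$. Let $b=x_j$, $\varepsilon=\varepsilon_j$, $t=t(b)$ and $s=s(t)$. Put $W:=(\bar X-b)/s$ and $J(w):=J_t(b+sw)$. Then $J''\le(1-\varepsilon)^{-2}$ on $[-1/\varepsilon,1/\varepsilon]$. On this interval
\[
G(w):=\frac{w^2}{2(1-\varepsilon)^2}-J(w)
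\]
is convex and nonnegative, and $G(0)=0$.

Chernoff's bound gives $\mathbb P_t(nJ(W)\ge v)\le2e^{-v}$, so $\mathbb E_t(nJ(W))^2\le4$. Also $\mathbb E_tW^2=1/n$, so $\mathbb P_t(|W|>1/\varepsilon)\le\varepsilon^2$. By the Cauchy--Schwarz inequality this event contributes at most $2\varepsilon$ to $n\mathbb E_tJ(W)$. Hence
\begin{equation}\label{wilks}
n\mathbb E_tJ(W)\le\frac1{2(1-\varepsilon)^2}+2\varepsilon-n\mathbb E_t[G(W);|W|\le1/\varepsilon].
\end{equation}
Letting $j\to\infty$, we see that the lower limit in (\ref{avg}) is at most $1/2$. This proves the bound.

Suppose that equality holds. By (\ref{avg}) and (\ref{wilks}), $n\mathbb E_tJ(W)\to1/2$ and the last term of (\ref{wilks}) tends to $0$. The Paley--Zygmund inequality gives $\mathbb P_t(nJ(W)\ge1/5)\ge1/50$ for large $j$. Since $G\ge0$, it follows that $\mathbb E_t|W|$ stays away from $0$. As $W$ has mean $0$ and variance $1/n$, there is $w_0>0$ such that $\mathbb P_t(W\ge w_0)$ and $\mathbb P_t(W\le-w_0)$ also stay away from $0$.

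On each side of $0$, $G$ increases with $|w|$, so $G\to0$ uniformly on $[-w_0,w_0]$. The Legendre transform of the convex function $J$ therefore tends to $u^2/2$ for $|u|<w_0$. This transform is the cumulant generating function of the standardized $\Pi_t$, which thus converges to $N(0,1)$.
\end{proof}

\subsection{Densities which attain the bound}

The next statement follows easily from the local normality of tilted densities established in \cite{BKR}. A proof is included in the Appendix.

\begin{prop}\label{attain}
Assume (G), and fix $1\le k<n$. As $a\to\infty$, we have $K_{n,k}(a)\to\gamma(k/n)$. For both types of conditioning,
\[
D_{n,k}(a)\to\|N(0,1-k/n)-N(0,1)\|\le k/n .
\]
\end{prop}

Thus $\gamma(k/n)$ is the minimum of $\limsup_{a\to\infty}K_{n,k}(a)$ over all laws satisfying (H) and (D). Every density of Example \ref{exBC} is a minimizer.

\section{Variation norm under point conditions and exceedances}\label{SecD}

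\begin{thm}\label{thmD}
There is an absolute constant $c>0$ with the following property. Assume (H), and for the point condition assume also (D). For all $1\le k<n$ and for both types of conditioning,
\[
\limsup_{a\to\infty}D_{n,k}(a)\ge c\,\frac kn .
\]
If $k\ge2$, one may take $c=1/108$, and the bound remains true when $\Pi^a$ is replaced by an arbitrary law depending on $a$.
\end{thm}

\subsection{Blocks of at least two summands}

Let $k\ge2$. Suppose that for every $a\ge A$, the law $R_{a,k}$ is within distance $\eta$ of the law of some i.i.d. sample. Take $t=t_j$ from Corollary \ref{peak}, and put $r:=\lfloor k/2\rfloor$. Let $E_1:=\{S_1^r>rm(t)\}$, and let $E_2$ be the same event for the next $r$ summands.

Under any i.i.d. law, $E_1$ and $E_2$ are independent and equally likely. Hence $\chi(a):=R_a(E_1)$ satisfies
\[
R_a(E_1\cap E_2)\ge\chi(a)^2-3\eta\qquad(a\ge A).
\]
Put $a=B$ and integrate under $\mathbb P_t$, using Lemma \ref{random}. Since $\mathbb P_t(E_1\cap E_2)=(\mathbb E_t\chi(B))^2$, we get $\Var\chi(B)\le3\eta+o(1)$.

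On the other hand,
\[
\Cov(\chi(B),nB)=\Cov(\mathbf 1_{E_1},S_1^r)=\tfrac12\mathbb E_t|S_1^r-rm(t)|,
\]
and $\Var(nB)\le ns^2(t)+t^{-2}\sim ns^2(t)$. Let $W$ be the standardized sum of $r$ independent variables with law $\mu$. The Cauchy--Schwarz inequality gives, as $j\to\infty$,
\[
3\eta\ge\frac r{4n}(E|W|)^2 .
\]
Now $EW^4=3+\Lambda''''(0)/r\le3$, so H\"older's inequality gives $(E|W|)^2\ge1/3$. Hence $\eta\ge r/(36n)\ge k/(108n)$. This proves Theorem \ref{thmD} for $k\ge2$.

\subsection{A small error forces a two-point law}

For $k=1$ we show that an error much smaller than $1/n$ forces a limit law to be very close to a two-point law. The conditioned sum is then confined near a lattice, which will be impossible.

Let $\nu$ be a standardized law with everywhere finite cumulant generating function $\Lambda$. Let $I:=\Lambda'(\mathbb R)$, which is the interior of the convex hull of its support. For $y\in I$, let $\nu^y$ be the tilt of $\nu$ with mean $y$. At a finite endpoint $y$ of $I$, let $\nu^y$ be the point mass at $y$. Let $Y$ have law $\nu$, and let $\bar Y$ be the mean of $n$ independent copies. Put
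\[
\kappa:=EY^3,\qquad\Gamma:=E(Y^2-\kappa Y-1)^2=EY^4-\kappa^2-1 .
\]
For $\lambda\ge1$, call $\nu$ \emph{$\lambda$-regular} if $\Lambda''\le4$ on $[-1/\lambda,1/\lambda]$. The next two lemmas are proved in the Appendix.

\begin{lem}\label{pass}
Suppose that $D_{n,1}(a)\le\delta/n$ for all large $a$. Then every limit law $\nu$ satisfies
\begin{equation}\label{bias}
\|E\nu^{\bar Y}-\nu\|\le\delta/n .
\end{equation}
If $\nu$ arises along $t_j$ and $y\in I$, then $a_j:=m(t_j)+ys(t_j)\to\infty$, and the law of $(X-m(t_j))/s(t_j)$ under $\Pi^{a_j}$ converges weakly to $\nu^y$.
\end{lem}

\begin{lem}\label{regular}
There is an absolute constant $c_1\in(0,1/8]$ such that the following holds for every $\lambda$-regular $\nu$.

(i) $E|Y|^r\le C\lambda^{r-2}$ for $2\le r\le6$. If $|y|\le c_1/\lambda$, then $y=\Lambda'(u)$ for some $u$ between $y/2$ and $2y$, and $\Lambda''(u)\ge1/2$.

(ii) Let $Q(x)=(x-x_-)(x-x_+)$ with real roots, and suppose that $\eta:=E|Q(Y)|\le1/2$. Then
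\[
\tfrac12\le-x_-x_+\le\tfrac32,\qquad|x_-+x_+-\kappa|\le C\lambda\sqrt\eta,\qquad\Gamma\le C\lambda^2\sqrt\eta,
\]
and $\int|Q|\,d\nu^y\le C\sqrt\eta$ for $|y|\le c_1/\lambda$.
\end{lem}

\begin{lem}\label{twopoint}
There is an absolute constant $c_0\in(0,c_1/2]$ such that the following holds. If $\nu$ is $\lambda$-regular with $\lambda\le c_0\sqrt n$ and satisfies (\ref{bias}), then $E|Q(Y)|\le C\delta$ for some $Q(x)=(x-x_-)(x-x_+)$ with real roots $x_-\le x_+$.
\end{lem}

\begin{proof}
On $\{\bar Y\in I\}$ define $U$ by $\Lambda'(U)=\bar Y$. The mixture $E\nu^{\bar Y}$ has the following density with respect to $\nu$ on the closure $\bar I$:
\[
M(x)=E\big[e^{Ux-\Lambda(U)};\bar Y\in I\big]+\nu(\{x\})^{n-1}\mathbf 1(x\in\partial I).
\]
Both terms are convex on $\bar I$, with values in $[0,\infty]$.

We have $E|Y|^3/\sqrt n\le Cc_0$. For small $c_0$, the Berry--Esseen theorem shows that each of the two events $\{1\le\pm\sqrt n\,\bar Y\le2\}$ has probability at least $1/10$. On these events $|\bar Y|\le c_1/\lambda$. So $U$ has the sign of $\bar Y$, and $U^2\ge1/(4n)$ and $\Lambda(U)\le2$. For any $x$ we have $Ux\ge0$ on one of the two events. Their joint contribution to $M$ thus has second derivative at least $e^{-2}/(40n)$ everywhere. Put $N:=80e^2n(M-1)$. Then $N(x)-x^2$ is convex on $\bar I$.

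Since $\int M\,d\nu=1$, the set $\{N\le0\}$ is nonempty. It is a bounded interval; let $x_-\le x_+$ be its endpoints. We claim that $|N|\ge|Q|$ on $\bar I$. For all $x',x''$ the function $N(x)-(x-x')(x-x'')$ is convex.

If $x_-<x<x_+$, take $x'<x<x''$ in $\{N\le0\}$. Convexity gives $N(x)\le(x-x')(x-x'')$. If $x>x_+$, take $x'$ in $\{N\le0\}$ and $x''\in(x_+,x)$. Then $N(x')\le0<N(x'')$, and convexity gives $N(x)\ge(x-x')(x-x'')$. In both cases let $x'\to x_-$ and $x''\to x_+$. The case $x<x_-$ is symmetric, so the claim holds.

Finally, (\ref{bias}) gives $E|N(Y)|\le160e^2\delta$.
\end{proof}

\subsection{The bound for one summand}

Suppose that Theorem \ref{thmD} fails for $k=1$. Then, for one of the two types of conditioning, there is a sequence of laws, sample sizes $n\ge2$ and positive numbers $\delta\to0$ such that $D_{n,1}(a)\le\delta/n$ for all large $a$. The symbols $o$ and $O$ now refer to this sequence. Passing to a subsequence, either $n$ is constant or $n\to\infty$.

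For each law take $\mu$ and $\Lambda$ from Corollary \ref{peak}. Let $\nu_u$ be the standardized tilt of $\mu$ with parameter $u$. It is a limit law, so it satisfies (\ref{bias}). Write $\kappa(u)$ and $\Gamma(u)$ for its coefficients, and put
\[
\rho(u):=\Lambda''(u)^{-1/2},\qquad F(y):=\int x^2\,d\mu^y .
\]
Differentiation gives
\begin{equation}\label{ode}
\rho'=-\kappa/2,\qquad\rho\kappa'=\Gamma-2-\kappa^2/2,\qquad F''(\Lambda'(u))=\Gamma(u).
\end{equation}

Steps 1 and 2 produce a $\lambda$-regular limit law $\nu$ and a quadratic $Q(x)=(x-x_-)(x-x_+)$ with $\int|Q|\,d\nu=o(1)$. With $\ell:=x_+-x_-$, they will satisfy
\begin{equation}\label{cases}
\lambda=1,\ \ell=2\quad(n\text{ constant});\qquad
\lambda=c_0\sqrt n,\ \ell\sim\lambda\quad(n\to\infty).
\end{equation}

\medskip
\textbf{Step 1: $n$ is constant.} Take $\nu=\mu$, which is $1$-regular. By (\ref{ode}), $F$ is convex on $I$, with $F(0)=1$ and $F'(0)=\kappa(0)=0$. Near a finite endpoint of $I$, the variance $V(y)$ of $\mu^y$ has lower limit $0$, because $\int dy/V=\int du$ diverges there. So $F$ is convex on $\bar I$.

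Since $\Lambda''\le1$, we have $\int e^{v(x-y)}d\mu^y\le e^{v^2/2}$ for all $v$ and $y$. Hence $\mu$ and $E\mu^{\bar Y}$ have fourth moments at most $C$. By (\ref{bias}) and the Cauchy--Schwarz inequality, $EF(\bar Y)-1\le C\sqrt\delta$.

The variable $\bar Y$ has mean $0$, variance $1/n$ and bounded fourth moment. So $P(\bar Y\ge y_0)\ge y_0$ for some $y_0\in(0,c_1]$ depending only on $n$. By convexity, $F-1=o(1)$ on $[0,y_0]$. On this interval the central moments of $\mu^y$ are bounded and $V\ge1/2$, so $|F'''|\le C$. Taylor's formula now gives $\Gamma(0)=F''(0)=o(1)$. As $\kappa(0)=0$, the choice $Q(x)=x^2-1$ works.

\medskip
\textbf{Step 2: $n\to\infty$.} The cumulant generating function of $\nu_u$ has second derivative $\rho(u)^2/\rho(u+v\rho(u))^2$ at $v$. So $\nu_u$ is $\lambda$-regular as soon as
\begin{equation}\label{cone}
\rho(u')\ge\rho(u)-\tfrac\lambda2|u'-u|\qquad\text{for all }u' .
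\end{equation}

Let $\kappa^*:=\sup|\kappa|$, and suppose first that $\kappa^*\le c_0\sqrt n$. Then (\ref{cone}) holds at every $u$ with $\lambda=\max(1,\kappa^*)$. Lemmas \ref{twopoint} and \ref{regular} give $\Gamma(u)\le C\lambda^2\sqrt\delta$ for all $u$. Wherever $|\kappa|\ge\kappa^*/2$ we have $2+\kappa^2/2\ge\lambda^2/8$. For small $\delta$, (\ref{ode}) then gives $\rho\kappa'\le-1/16$ at all such points.

Choose $u_0$ with $|\kappa(u_0)|\ge\kappa^*/2$. If $\kappa(u_0)\ge\kappa^*/2$, this inequality persists to the left of $u_0$, and there
\[
\kappa(u)\ge\frac1{16}\int_u^{u_0}\frac{dv}{\rho(v)} .
\]
Since $\rho$ is Lipschitz, the right side tends to infinity as $u\to-\infty$. This contradicts $\kappa^*<\infty$. If $\kappa(u_0)\le-\kappa^*/2$, argue in the same way to the right.

Hence $\kappa^*>c_0\sqrt n$. Put $\lambda:=c_0\sqrt n$ and choose $u_0$ with $|\rho'(u_0)|>\lambda/2$. Let $u$ minimize $\rho(v)+\frac\lambda2|v-u_0|$ over $v\in\mathbb R$. Then $u\ne u_0$, so $|\kappa(u)|=\lambda$. Moreover (\ref{cone}) holds at $u$. Take $\nu=\nu_u$, and take $Q$ from Lemma \ref{twopoint}. By Lemma \ref{regular}(ii),
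\[
\ell^2=(x_-+x_+)^2-4x_-x_+\sim\lambda^2 .
\]

\medskip
\textbf{Step 3: the conditioned sum lies near a lattice.} Let $\nu$ arise along $t_j$. Rescale the original summands so that the two roots become $0$ and $1$:
\[
Z_i:=\frac1\ell\Big(\frac{X_i-m(t_j)}{s(t_j)}-x_-\Big),\qquad T:=Z_1+\dots+Z_n .
\]
The level $m(t_j)+ys(t_j)$ corresponds to the value $b=n(y-x_-)/\ell$ of $T$. Write $P^{(b)}$ and $E^{(b)}$ for conditioning on $(T=b)$ or on $(T\ge b)$, according to the case.

As $y$ ranges over $[-c_1/\lambda,c_1/\lambda]$, the value $b$ ranges over an interval $\mathcal B$ of length $2c_1n/(\lambda\ell)$. By (\ref{cases}), this length is bounded away from $0$ and $\infty$. If $n\to\infty$, it tends to $2c_1/c_0^2>3$.

Define
\[
d(z):=\dist(z,\{0,1\}),\qquad f_i(z):=(1-10|z-i|)_+\quad(i=0,1).
\]
For $z=(x-x_-)/\ell$ we have $d(z)\le2|z(z-1)|=2|Q(x)|/\ell^2$. By Lemma \ref{regular}(ii) and (\ref{cases}), the mean of $d(z)$ under $\nu^y$ is $o(1/n)$, uniformly on $\mathcal B$. The mean of $z$ is $b/n$. Also $|f_1(z)-z|$ and $|f_0(z)-(1-z)|$ are at most $11d(z)$.

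Apply the second part of Lemma \ref{pass}, and the bound $D_{n,1}\le\delta/n$, to the continuous functions $\min(1,d)$, $f_0$ and $f_1$. Only finitely many $b\in\mathcal B$ are used for each law, so we can take $j$ large enough for all of them. Since $\dist(T,\mathbb Z)\le\sum_i\min(1,d(Z_i))$, exchangeability gives
\begin{equation}\label{lattice}
E^{(b)}\dist(T,\mathbb Z)=o(1).
\end{equation}
In the same way
\begin{equation}\label{masses}
nE^{(b)}f_1(Z_1)=b+o(1),\qquad nE^{(b)}f_0(Z_1)=n-b+o(1).
\end{equation}

Under the point condition $T=b$. Choosing $b\in\mathcal B$ bounded away from $\mathbb Z$ contradicts (\ref{lattice}), which finishes this case.

\medskip
\textbf{Step 4: exceedances.} The centre of $\mathcal B$ is $n\theta$, where $\theta:=-x_-/\ell\in(0,1)$. We have $\theta(1-\theta)=-x_-x_+/\ell^2=O(1/n)$. Along a subsequence, therefore, either $b=O(1)$ on $\mathcal B$, or else $n\to\infty$ and $n-b=O(1)$ on $\mathcal B$.

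In the first case choose $[b,b']\subset\mathcal B$ whose length and whose distance from $\mathbb Z$ are both bounded away from $0$. By (\ref{lattice}), $P^{(b)}(T\ge b')=1-o(1)$. Hence
\[
E^{(b')}f_1(Z_1)\le(1+o(1))E^{(b)}f_1(Z_1).
\]
By (\ref{masses}) this gives $b'\le b+o(1)$, a contradiction.

In the second case choose an integer $r$ with $[r,r+2]\subset\mathcal B$. Put
\[
\Psi(x):=P(Z_2+\dots+Z_n\ge x),\qquad\Omega:=\{|Z_1-1|\le0.1\}.
\]
By (\ref{lattice}) and (\ref{masses}), the event $\Omega\cap\{T\ge r+1.9\}$ has probability $1-o(1)$ under $P^{(r+1.1)}$. Thus
\begin{align*}
P(\Omega)\Psi(r+0.8)&\ge P(\Omega,\ T\ge r+1.9)\\
&\ge(1-o(1))P(T\ge r+1.1)\ge(1-o(1))P(\Omega)\Psi(r+0.2),
\end{align*}
and $P(\Omega)>0$. Take $b=r+0.3$ and $b'=r+0.7$. Since $f_0$ vanishes outside $[-0.1,0.1]$,
\begin{align*}
E[f_0(Z_1);T\ge b']&\ge\Psi(r+0.8)\,Ef_0(Z_1),\\
E[f_0(Z_1);T\ge b]&\le\Psi(r+0.2)\,Ef_0(Z_1).
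\end{align*}
Together with $P(T\ge b')\le P(T\ge b)$, these inequalities give
\[
E^{(b')}f_0(Z_1)\ge(1-o(1))E^{(b)}f_0(Z_1).
\]
By (\ref{masses}), $n-b'\ge n-b-o(1)$, again a contradiction. Theorem \ref{thmD} is proved. \qed

\subsection{Scope of the bounds}

\begin{ex}\label{exlim}
\textbf{The upper limit cannot be replaced by a lower limit.} Let $p$ be proportional to $e^{-g}$ on $\mathbb R_+$, where $g(i)=i^3$ at integers and $g$ is affine in between. Take $t=(i+1)^3-i^3$ and $a=m(t)$, and let $i\to\infty$. The tilted density $\pi$ stays bounded and approaches the uniform density on $[i,i+1]$ in $L^1$. Also $a=i+\frac12+o(1)$.

For $n=2$, the density of $X_1$ under the point condition is proportional to $\pi(x)\pi(2a-x)$. It approaches the same uniform density, and its ratio to $\pi$ is bounded. So $D_{2,1}(a)$ and $K_{2,1}(a)$ tend to $0$ along these levels.
\end{ex}

\begin{ex}
\textbf{Hypothesis (D) cannot be dropped for the point condition.} Let $P(X=i)$ be proportional to $e^{-i^3}$ for integers $i\ge0$, and fix $n$. The attainable levels are $a=i+r/n$ with $0\le r<n$. The second differences of $i^3$ tend to infinity, so $\Pi^a$ approaches the law on $\{i,i+1\}$ with mean $a$.

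Under $\Pi^a$ the event $(S_1^n=na)$ thus has probability bounded away from $0$. Hence $P_{a,1}$ approaches the same two-point law, with a bounded density ratio. Both $D_{n,1}(a)$ and $K_{n,1}(a)$ tend to $0$ along all attainable levels.
\end{ex}

\begin{rem}
In \cite{BC} the variables may also take values in $\mathbb R^d$, with a condition on $\sum f(X_i)$. Relative entropy and variation distance do not increase under the map $f$. So Theorems \ref{thmK} and \ref{thmD} carry over whenever $f(X_1)$ satisfies their hypotheses.
\end{rem}

\begin{rem}
We have not determined the best constant in Theorem \ref{thmD}. Nor do we know whether the sharp bound of Theorem \ref{thmK} holds under exceedances. For those, Pinsker's inequality gives the lower bound $2c^2(k/n)^2$, which has the order of $\gamma(k/n)$ when $k\le n/2$.
\end{rem}

\section{Appendix}

\subsection{Proof of Proposition \ref{attain}}

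Fix $x_1$ beyond which $g$ is convex and $p\le2e^{-g}$. For large $t$ define $x_t$ by $g'(x_t)=t$, and put $\sigma_t:=\sigma(x_t)$. By (G),
\[
g_t(u):=g(x_t+u\sigma_t)-g(x_t)-tu\sigma_t\to u^2/2
\]
locally uniformly, together with two derivatives. By convexity, for large $t$ we have $g_t(u)\ge|u|-3$ whenever $x_t+u\sigma_t\ge x_1$.

On $[0,x_1]$, the function $p(x)e^{tx}$ is at most a constant multiple of $e^{tx_1-g(x_1)}$. There $|u|$ is at most twice its value at $x_1$. So the density of $(X-x_t)/\sigma_t$ under $\Pi_t$ is $O(e^{-|u|/2})$, uniformly for large $t$, and it converges locally uniformly to the normal density. In particular $m(t)=x_t+o(\sigma_t)$ and $s(t)\sim\sigma_t$. For every $v>0$ we eventually have $t\sigma_t\ge-g_t'(-v)$, and the right side tends to $v$. Hence $ts(t)\to\infty$.

Let $f_t$ be the standardized density of $\Pi_t$, and let $\mathfrak n_r$ be the $N(0,r)$ density. We have shown that $f_t\to\mathfrak n_1$ uniformly and in $L^1$. So $f_t^{*r}\to\mathfrak n_r$ in both senses, for each $r$.

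Take $t=t(a)$. By Lemma \ref{random}, the density of $R_{a,k}$ with respect to $(\Pi^a)^{\otimes k}$ is
\[
\frac{Ef_t^{*(n-k)}(\zeta-y)}{Ef_t^{*n}(\zeta)},\qquad y:=\frac{S_1^k-ka}{s(t)},\quad\zeta:=\frac\xi{s(t)} ,
\]
where the expectations are over $\zeta$. Since $\zeta\to0$ in probability, this ratio converges uniformly in $y$ to $\mathfrak n_{n-k}(y)/\mathfrak n_n(0)$. The density of $y$ converges to $\mathfrak n_k$ in $L^1$.

Put $\theta=k/n$. Both distances therefore converge to those between $N(0,k(1-\theta))$ and $N(0,k)$. The relative entropy of this pair is $\gamma(\theta)$. Its density ratio is at most $(1-\theta)^{-1/2}$, so its variation distance is at most $1-\sqrt{1-\theta}\le\theta$. \qed

\subsection{Proof of Lemma \ref{pass}}

Write $m_j=m(t_j)$ and $s_j=s(t_j)$. Let $\nu_j^y$ be the law of $(X-m_j)/s_j$ under $\Pi^{m_j+ys_j}$, when this is defined. We claim that $\nu_j^{y_j}\to\nu^y$ weakly whenever $y_j\to y\in\bar I$.

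If $y\in I$, the standardized tilting parameters $u_j$ converge to $(\Lambda')^{-1}(y)$, and the claim follows. In this case $t_j+u_j/s_j\sim t_j\to\infty$, which also proves the second assertion of the lemma.

Let $y$ be a finite lower endpoint of $I$. Tilts increase stochastically with their mean, so for every $y'\in I$
\[
\limsup_j\int(x-y)_+\,d\nu_j^{y_j}\le\int(x-y)_+\,d\nu^{y'}=y'-y .
\]
Thus these integrals tend to $0$. Since the means tend to $y$, we get $\int|x-y|\,d\nu_j^{y_j}\to0$. An upper endpoint is treated symmetrically.

Under $\mathbb P_{t_j}$, the variable $B_j:=(B-m_j)/s_j$ converges in law to $\bar Y$, because $t_js_j\to\infty$. Let $f$ be continuous with values in $[0,1]$, and let $A$ be such that $D_{n,1}\le\delta/n$ on $[A,\infty)$. By Lemma \ref{random},
\[
\Big|\int f\,d\nu_j^0-\mathbb E_{t_j}\Big[\int f\,d\nu_j^{B_j};B\ge A\Big]\Big|\le\frac\delta n+\mathbb P_{t_j}(B<A),
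\]
and the last term tends to $0$. By the claim and the extended continuous mapping theorem, $|\int f\,d\nu-E\int f\,d\nu^{\bar Y}|\le\delta/n$. Taking the supremum over $f$ gives (\ref{bias}). \qed

\subsection{Proof of Lemma \ref{regular}}

(i) For $|u|\le1/\lambda$ we have $0\le\Lambda\le2$ and $|\Lambda'|\le4$. Since $EY^2e^{uY}=e^{\Lambda}(\Lambda''+\Lambda'^2)$, taking $u=\pm1/\lambda$ gives
\begin{equation}\label{expmom}
EY^2e^{|Y|/\lambda}\le C .
\end{equation}
The moment bounds follow. For $|u|\le1/(2\lambda)$ we also get
\[
|\Lambda'''(u)|\le8E|Y|^3e^{|Y|/(2\lambda)}\le C\lambda .
\]
For small $c_1$, therefore, $\frac12\le\Lambda''\le2$ on $[-2c_1/\lambda,2c_1/\lambda]$. This proves (i). It also shows that $d\nu^y/d\nu\le e^{|x|/(4\lambda)}$ for $|y|\le c_1/\lambda$.

(ii) The first bound follows from $EQ(Y)=1+x_-x_+$. Next,
\[
|x_-+x_+|\,E|Y|\le\eta+1+|x_-x_+|\le3,\qquad E|Y|\ge\frac1{E|Y|^3}\ge\frac1{C\lambda}.
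\]
Put $Q_0(x):=x^2-\kappa x-1$. Then both $|Q(x)|$ and $|Q_0(x)|$ are at most $x^2+C\lambda|x|+2$. By (i) and (\ref{expmom}),
\[
E|Q(Y)|Y^2\le C\lambda^2,\qquad E|Q(Y)|Q_0(Y)^2\le C\lambda^4,\qquad E|Q(Y)|e^{|Y|/(2\lambda)}\le C .
\]
For the last bound, use $E|Q(Y)|\le1/2$ on $\{|Y|\le\lambda\}$, and $|Q(Y)|\le CY^2$ on the complement.

Now apply $E|Q(Y)W|\le\sqrt\eta\,(E|Q(Y)|W^2)^{1/2}$ with $W=Y$, with $W=Q_0(Y)$ and with $W=e^{|Y|/(4\lambda)}$. We have $EQ(Y)Y=\kappa-x_--x_+$. We also have $EQ(Y)Q_0(Y)=\Gamma$, because $Q-Q_0$ is affine and $Q_0(Y)$ is orthogonal to $1$ and to $Y$. The three remaining bounds follow. \qed

\end{document}
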